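# Sharp-order bounds on the cost of removing the bias in estimating quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

For all large $n$, we construct a quantile estimate that uses at most $n$ observations on average and is exactly unbiased for every distribution. If the density near the quantile is positive and Hölder with exponent $\alpha\in(0,1]$, its variance exceeds the asymptotic variance of the sample quantile by a relative amount $O((n\log n)^{-\beta/2})$, where $\beta=\min\{\alpha,1/2\}$. Over such Hölder classes, no unbiased procedure with this sampling budget has a worst-case excess of smaller order, whatever its stopping rule. For positive Hölder densities on $[0,1]$, unbiasedness, finite variance and a finite $r$th moment of the sample size, $r\ge1$, can be achieved together if and only if $r<1+\beta$. Both limitations persist, with $\beta=1/2$, for infinitely differentiable densities.

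*MSC:* 62G30; 62L12

*Keywords:* Quantile; Order statistic; Unbiased estimate; Stopping rule; Second-order efficiency; Bahadur representation

## 1. Results

Let $X_1,X_2,\ldots$ be independent observations with distribution function $F$, and let $X_{j:m}$ be the $j$th smallest of the first $m$ of them. We fix $0<p<1$, put $q=1-p$, and estimate $\xi=F^{-1}(p)$, where $F^{-1}(u)=\sup\{x:F(x)\le u\}$. Okolewski and Rychlik (2001) showed that the largest absolute bias of $X_{j:n}$, $j/n=p$, in standard deviation units, tends to $1/(2\sqrt{pq})$ rather than to zero. Sharp bias bounds have since served for choosing among $L$-statistics (Pańczyk, 2023). We ask here what it costs to remove the bias altogether.

A bounded sample cannot do this. For distributions on $\{0,1\}$, the expectation of any estimate is a polynomial in $F(0)$, whereas $\xi$ is a step function. Using a random sample size, Blanchet et al. (2019) obtained an unbiased estimate with finite variance and finite mean sample size for distributions that are smooth near $\xi$. We attain unbiasedness for all distributions, and find the order of the least possible loss of efficiency.

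A *procedure* is a pair $(N,T)$, where $N$ is a stopping time of the observations, possibly randomized, and $T$ is a function of $X_1,\ldots,X_N$ and the randomization. It is *unbiased at* $F$ if $P_F(N<\infty)=1$, $E_F|T|<\infty$ and $E_FT=\xi$.

Fix $L>1/\min\{p,q\}$. For $0<\alpha\le1$, let $\mathscr F_\alpha$ consist of the distributions with $|\xi|\le L$ that have a density $f$ on $J=[\xi-1/L,\xi+1/L]$ satisfying

$$1/L\le f(x)\le L,\qquad |f(x)-f(\xi)|\le L|x-\xi|^\alpha,\qquad x\in J.$$

Nothing is assumed outside $J$. Put $\beta=\min\{\alpha,1/2\}$ and $v(F)=pq/f^2(\xi)$, so that $v(F)/n$ is the asymptotic variance of the sample quantile. Define

$$\delta_n=\inf_{(N,T)}\ \sup_{F\in\mathscr F_\alpha}\left[\frac{n\operatorname{Var}_FT}{v(F)}-1\right],$$

where the infimum is over all procedures that are unbiased and satisfy $E_FN\le n$ throughout $\mathscr F_\alpha$. The sequential information inequality of Wolfowitz (1947) gives only $\delta_n\ge0$. We prove that, for all large $n$,

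$$c\,(n\log n)^{-\beta/2}\le\delta_n\le C\,(n\log n)^{-\beta/2},\tag{1}$$

with positive constants depending on $p$, $\alpha$ and $L$.

**Proposition 1.** *Let $0<\alpha\le1$. For all large $n$ there is a procedure, with $N$ independent of the observations and $EN\le n$, such that*

(i) *it is unbiased at every distribution on the real line;*

(ii) *$\operatorname{Var}_FT\le n^{-1}v(F)\,[1+C(n\log n)^{-\beta/2}]$ for all $F\in\mathscr F_\alpha$.*

**Proposition 2.** *Let $0<\alpha\le1$ and let $n$ be large. If a procedure is unbiased and satisfies $E_FN\le n$ throughout $\mathscr F_\alpha$, then*

$$\sup_{F\in\mathscr F_\alpha}\frac{n\operatorname{Var}_FT}{v(F)}\ge1+c\,(n\log n)^{-\beta/2}.$$

*This remains true, with $\beta=1/2$, if $\mathscr F_\alpha$ is replaced by any fixed $C^\infty$-neighborhood of the uniform density among the positive smooth densities on $[0,1]$. The constant then depends on the neighborhood.*

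The last result requires neither efficiency nor bounds that are uniform in $F$. Let $\mathscr C^\alpha$ be the family of strictly positive densities on $[0,1]$ that are continuous ($\alpha=0$), Hölder with exponent $\alpha$ ($0<\alpha\le1$), or infinitely differentiable ($\alpha=\infty$). Again $\beta=\min\{\alpha,1/2\}$.

**Proposition 3.** *Let $r\ge1$. A procedure that is unbiased and has $\operatorname{Var}_FT<\infty$ and $E_FN^r<\infty$ at every $F\in\mathscr C^\alpha$ exists if and only if $r<1+\beta$.*

## 2. Remarks

1. For $\alpha\ge1/2$, relation (1) says that an unbiased estimate needs of the order of $n^{3/4}(\log n)^{-1/4}$ additional observations to reach the variance $v(F)/n$. Neither further smoothness nor data-dependent stopping changes this order. We do not determine the best constants in (1).

2. Proposition 1(i) needs no moments, continuity or uniqueness of the quantile. No variance bound is claimed outside the Hölder classes, and some restriction is unavoidable. By Proposition 3, no unbiased procedure has finite variance and finite mean sample size at all positive continuous densities.

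3. The average of $k$ independent copies of our estimate has mean squared error at most $(1+o(1))v(F)/(kn)$ as $n\to\infty$, uniformly in $k$ and $F\in\mathscr F_\alpha$. When copies are computed in parallel, the completion time is governed by the tail of $N$ (Wang et al., 2024). The scheme of Blanchet et al. (2019) allows finite moments of $N$ of any order below $3/2$. Proposition 3 shows that no method reaches $3/2$ on $\mathscr C^\infty$.

4. Several ingredients of the construction are known. Randomized telescoping is due to Rychlik (1990), McLeish (2011) and Rhee and Glynn (2015); see Vihola (2018) for its first-order efficiency. Half-sample differences of sample quantiles come from Blanchet et al. (2019), and shifted order statistics from Feldman and Tucker (1966). Unbiased estimation of a band-limited approximation, with its logarithmic gain, appears in Lepski et al. (1999).

5. The lower bounds use a prior distribution, in the spirit of the van Trees inequality (Gill and Levit, 1995). The case $\alpha=0$ of Proposition 3 is a sequential form of the obstruction of Hirano and Porter (2012). Unbiased estimation of a function of a Bernoulli parameter at bounded mean cost is studied in arXiv:2612.50848. We know of no earlier counterpart of (1), or of the necessity of $r<3/2$.

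## 3. Proofs

We begin with four lemmas. Positive constants $c,C$ may change from line to line. For $F\in\mathscr F_\alpha$ they do not depend on $F$. We write $Q=F^{-1}$ and

$$e_x(y)=\mathbf 1\{y\le x\}-p,\qquad \psi=-e_\xi/f(\xi).$$

For $F\in\mathscr F_\alpha$ we have $\int\psi\,dF=0$, $\int\psi^2dF=v(F)$, and

$$|Q'(u)-1/f(\xi)|\le C|u-p|^\alpha\quad\text{a.e. on }F(J)\supset[p-L^{-2},p+L^{-2}].\tag{2}$$

Take a smooth even function $\kappa$, supported in $[-1,1]$, with $\kappa(0)=1$. Define $G$ by $G(-\infty)=0$ and $G'(y)=(2\pi)^{-1}\int\kappa(s)e^{isy}ds$. Then $G$ is entire, $G-1/2$ is odd, and its derivatives are uniformly bounded on the real line. Integration by parts gives

$$|G^{(j)}(y)|\le\frac{Cj^6}{(1+|y|)^6}\quad(j\ge1),\qquad |G(y)-\mathbf 1\{y>0\}|\le\frac C{(1+|y|)^5}.\tag{3}$$

For $\lambda\ge1$, put $g(u)=G(\lambda(u-p))$ and

$$\theta=\lambda-\int_{-\lambda}^{\lambda}g(F(x))\,dx.$$

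Let $M$ be Poisson with mean $m$, independent of the observations. Define

$$\hat g(x)=\sum_{j=0}^M\frac{g^{(j)}(p)}{m^j}\sum_{i_1<\cdots<i_j\le M}e_x(X_{i_1})\cdots e_x(X_{i_j}),\qquad A_m=\lambda-\int_{-\lambda}^{\lambda}\hat g(x)\,dx.$$

Since $\hat g(x)$ depends only on $M$ and the number of observations not exceeding $x$, $A_m$ is an affine function of the order statistics clipped to $[-\lambda,\lambda]$.

**Lemma 1.** *For every $F$, $A_m$ is square integrable and $E_FA_m=\theta$. If $F\in\mathscr F_\alpha$ and $\lambda\ge L+1$, then*

$$E_F\Big(A_m-\xi-\frac1m\sum_{i\le M}\psi(X_i)\Big)^2\le C\lambda^{-2-2\beta}e^{2\lambda^2/m},\tag{4}$$

$$\operatorname{Var}_FA_m\le\frac{v(F)}m(1+C\lambda^{-\beta})+C\lambda^{-2-2\beta}e^{2\lambda^2/m}.\tag{5}$$

**Proof.** We have $|\hat g|\le C(1+\lambda/m)^M$, which has all moments. If $g(u)$ is replaced by $e^{z(u-p)}$, then $\hat g(x)$ becomes $\prod_{i\le M}(1+ze_x(X_i)/m)$. Apply the identity $E\prod_{i\le M}(1+h(X_i))=\exp(m\int h\,dF)$ and compare Taylor coefficients. With inner products in $L^2(F)$, this gives $E\hat g(x)=g(F(x))$,

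$$E\hat g(x)\hat g(y)=\sum_{j\ge0}\frac{\langle e_x,e_y\rangle^j}{j!\,m^j}\,g^{(j)}(F(x))\,g^{(j)}(F(y)),$$

and $E[\hat g(x)\sum_{i\le M}\psi(X_i)]=g'(F(x))\langle e_x,\psi\rangle$. The bound on $\hat g$ justifies summing the Taylor series. Put

$$\theta_j=-\int_{-\lambda}^{\lambda}g^{(j)}(F(x))\,e_x^{\otimes j}\,dx\in L^2(F^{\otimes j}).$$

Then $\operatorname{Var}A_m=\sum_{j\ge1}\|\theta_j\|^2/(j!\,m^j)$, and the left side of (4) equals

$$(\theta-\xi)^2+\frac{\|\theta_1-\psi\|^2}m+\sum_{j\ge2}\frac{\|\theta_j\|^2}{j!\,m^j}.$$

By (3), the points $x\notin J$ contribute at most $Cj^6\lambda^{j-5}$ to $\|\theta_j\|$. On $J$ substitute $u=F(x)$, and use (2) and $\|e_x^{\otimes j}-e_\xi^{\otimes j}\|\le j|u-p|^{1/2}$. We obtain

$$\Big\|\theta_j+\frac{e_\xi^{\otimes j}}{f(\xi)}\int_{\mathbb R}g^{(j)}(u)\,du\Big\|\le Cj\int_{\mathbb R}|g^{(j)}(u)||u-p|^\beta du+Cj^6\lambda^{j-5}\le Cj^7\lambda^{j-1-\beta}.$$

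The integral on the left is $1$ for $j=1$ and $0$ for $j\ge2$. The same substitution gives $|\theta-\xi|\le C\lambda^{-1-\beta}$, because $g(u)-\mathbf 1\{u>p\}$ integrates to zero. Summation over $j$ proves (4) and (5). □

For an integer $m$, let $Y_m$ and $Y_m^+$ be the order statistics of $X_1,\ldots,X_m$ with ranks $j=\lceil mp\rceil$ and $j^+=\min\{m,\lceil mp+m^{2/3}\rceil\}$, both clipped to $[-m,m]$. Set

$$Z_m=\max\{Y_m,\;Y_m^+-m^{-1/4}\}.$$

Let $m_k=2^km_0$ for a positive integer $m_0$. For $k\ge1$, define

$$\Delta_k=Z_{m_k}-\tfrac12\big(Z'_{m_{k-1}}+Z''_{m_{k-1}}\big),$$

where the primes refer to the two halves of the sample of size $m_k$.

**Lemma 2.** (i) *For every $F$, $\sum_{k\ge1}E_F|\Delta_k|<\infty$ and $E_FZ_{m_k}\to\xi$.*

(ii) *For $F\in\mathscr F_\alpha$ and large $m$,*

$$E_F\Big(Z_m-\xi-\frac1m\sum_{i\le m}\psi(X_i)\Big)^2\le Cm^{-1-\beta}.\tag{6}$$

**Proof.** Write $X_i=Q(U_i)$ with independent uniform $U_i$. By Hoeffding's inequality, outside an event of probability at most $Ce^{-cm^{1/3}}$,

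$$|U_{j:m}-p|\le\tfrac12m^{-1/3},\qquad |U_{j^+:m}-p-m^{-1/3}|\le\tfrac12m^{-1/3}.\tag{7}$$

(i) For large $k$ put $x_k=Q(p+m_k^{-1/3})$. Right continuity of $Q$ gives $x_k\downarrow\xi$. Since $|Z_m-Y_m^+|\le m^{-1/4}$ and $|Z_m|\le m$, (7) implies

$$E|Z_{m_k}-x_k|\le x_{k-3}-x_{k+3}+2m_k^{-1/4}$$

for large $k$. The right side is summable, and so is $x_{k-1}-x_k$. Both claims follow.

(ii) For large $m$, on the event (7) there is no clipping and $Y_m^+-Y_m\le2Lm^{-1/3}<m^{-1/4}$. By (2), on that event,

$$Z_m=Y_m=\xi+(U_{j:m}-p)/f(\xi)+O(|U_{j:m}-p|^{1+\alpha}).$$

The last term has second moment $O(m^{-1-\alpha})$. It remains to bound the remainder of Bahadur (1966) for uniform samples (cf. Duttweiler, 1973). Let $S(u)=\#\{i\le m:U_i\le u\}$. From $U_{j:m}=\int_0^1\mathbf 1\{S(u)<j\}du$ we get

$$\operatorname{Cov}(U_{j:m},S(p))=-E(U_{j:m}\wedge p-pU_{j:m})=-pq+O(m^{-1/2}).$$

Also $EU_{j:m}=p+O(m^{-1})$ and $\operatorname{Var}U_{j:m}=pq/m+O(m^{-2})$. Hence $E(U_{j:m}+S(p)/m-2p)^2=O(m^{-3/2})$. □

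The next lemma is Wolfowitz's differentiation formula under the assumptions available to us.

**Lemma 3.** *Let $h$ be bounded, $\int h\,dF=0$, and $dF_\varepsilon=(1+\varepsilon h)dF$. Suppose that $E_FN<\infty$ and that, for small $|\varepsilon|$, $N$ is finite almost surely under $F_\varepsilon$ and $E_{F_\varepsilon}T^2\le C$. Then*

$$\frac d{d\varepsilon}E_{F_\varepsilon}T\Big|_{\varepsilon=0}=E_F\Big[T\sum_{i\le N}h(X_i)\Big].$$

**Proof.** Put $D=\sum_{i\le N}h(X_i)$ and $\Lambda=\prod_{i\le N}(1+\varepsilon h(X_i))$. Then $E_F\Lambda=1$, and Wald's identities give $\varepsilon^{-2}E_F(\Lambda-1-\log\Lambda)\to E_FD^2/2$. We have

$$\Lambda-1-\log\Lambda=(\sqrt\Lambda-1)^2+2(\sqrt\Lambda-1-\log\sqrt\Lambda).$$

Both terms are nonnegative, and each, divided by $\varepsilon^2$, tends pointwise to $D^2/4$. Fatou's lemma forces both expectations to converge to $E_FD^2/4$. Therefore $(\sqrt\Lambda-1)/\varepsilon\to D/2$ in $L^2$.

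The variables $T(\sqrt\Lambda+1)$ are bounded in $L^2$ and tend pointwise, hence weakly, to $2T$. Taking the inner product of the two families completes the proof. □

**Lemma 4.** *Let $\varphi$ be the standard normal density, and let $D(z)=\int e^{iyz}\mu(dy)$ for a finite complex measure $\mu$ supported in $\{|y|\ge\sigma\}$. Then*

$$\Big|\int z^kD(z)\varphi(z)\,dz\Big|\le Ce^{-\sigma^2/16}\sup|D|,\qquad k=0,1.$$

**Proof.** We may assume $\sigma\ge1$. Fix a smooth function $\chi$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $(-1,1)$. Multiplying the Fourier transform of $z^k\varphi(z)$ by $\chi(y/\sigma)$ does not change the integral. The resulting function $u$ satisfies $\|u\|_1\le C(\|\hat u\|_2+\|\hat u'\|_2)\le Ce^{-\sigma^2/16}$. □

**Proof of Proposition 1.** Choose $1<\rho<1+\beta$, and put

$$\lambda^2=\frac\beta{10}\,n\log n,\qquad m_0=\lceil\lambda^2\rceil,\qquad a_k=\frac{n\lambda^{-\beta}}{m_0}\,2^{-\rho k}\quad(k\ge0).$$

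Define $\Delta_0=Z_{m_0}-A_{m_0}$, with both terms computed from the beginning of the same sequence of observations. Each $\Delta_k$, $k\ge0$, uses at most $2m_k$ observations on average. Put

$$m=n-2\sum_{k\ge0}a_km_k=n\,[1-O(\lambda^{-\beta})].$$

For large $n$ we have $m\ge n/2$ and $\sum a_k<1$.

The procedure first computes $A_m$. Independently, it selects level $K=k$ with probability $a_k$, and no level with the remaining probability. If a level is selected, it computes $\Delta_K$ from new observations and returns

$$T=A_m+\Delta_K/a_K.$$

Otherwise it returns $T=A_m$. The sample size is independent of the observations, $EN\le n$, and $EN^r<\infty$ for $r<\rho$.

(i) By Lemmas 1 and 2(i), for every $F$ the estimate is integrable and

$$ET=\theta+(EZ_{m_0}-\theta)+\sum_{k\ge1}(EZ_{m_k}-EZ_{m_{k-1}})=\xi.$$

(ii) For $k\ge1$ the linear terms of (6) cancel in $\Delta_k$, so $E\Delta_k^2\le Cm_k^{-1-\beta}$. In $\Delta_0$, the linear terms of (4) and (6) differ by a variable with second moment $v(F)E|M-m_0|/m_0^2\le Cm_0^{-3/2}$. Thus the same bound holds for $k=0$, and

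$$\sum_{k\ge0}\frac{E\Delta_k^2}{a_k}\le\frac{C\lambda^\beta m_0^{-\beta}}n\sum_{k\ge0}2^{(\rho-1-\beta)k}\le\frac{C\lambda^{-\beta}}n.$$

Since $e^{2\lambda^2/m}\le n^{2\beta/5}$, the last term of (5) is also at most $C\lambda^{-\beta}/n$. The two summands of $T$ are independent and $v(F)\ge pq/L^2$, so (ii) follows. □

**Proof of Proposition 2.** Let $\delta$ be the positive part of $\sup_F[n\operatorname{Var}_FT/v(F)-1]$. We may assume $\delta\le1$. We first show that a nearly efficient procedure rarely takes more than $2n$ observations. We then show that unbiasedness forces it to do so often enough.

*Step 1. A family of distributions.* Take a smooth function $\Psi$ with compact support in $(0,1)$, equal to $1$ on $[p-2a,p+2a]$ for some $a>0$. For $|t|\le t_0\le a$, let

$$F_t(x)=x-t\Psi(x),\qquad 0\le x\le1.$$

For small $t_0$ this is a distribution function with density $1+tb$, where $b=-\Psi'$, and with quantile $p+t$. Put $\lambda^2=Bn\log n$, where the constant $B\ge1$ is chosen in Step 4, and

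$$\tau(x)=x+\eta\lambda^{-1-\alpha}\sin\lambda(x-p).$$

Here $\eta=0$ if $\beta=1/2$, and $\eta>0$ is a small constant otherwise.

Let the $X_i$ have distribution $F_t$, and apply the procedure to the $\tau(X_i)$. The Hölder constant of $\tau'$ is at most $2\eta$. Hence, for small $t_0$ and $\eta$, the law of $\tau(X_i)$ belongs to the class under consideration. This remains so if $dF_t$ is multiplied by $1+\varepsilon h$, where $h$ is smooth and centered and $|\varepsilon|$ is small enough.

With $\gamma(t)=\tau(p+t)$, we therefore have

$$E_tT=\gamma(t),\qquad \operatorname{Var}_tT\le(1+\delta)pq\,\gamma'(t)^2/n,\qquad E_tN\le n.$$

Lemma 3 gives

$$E_t\Big[T\sum_{i\le N}h(X_i)\Big]=-\gamma'(t)\int_0^{p+t}h\,dF_t.\tag{8}$$

By Wald's second identity, both sides are continuous in $h\in L^2(F_t)$. So (8) holds for every centered square integrable $h$.

*Step 2. The residual.* Put $V_t=\sum_{i\le N}(p-t-\mathbf 1\{X_i\le p\})$, whose summands are centered under $F_t$, and

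$$R=T-p-t-\frac{V_t}n=\Big(T-p-\frac{V_0}n\Big)+t\Big(\frac Nn-1\Big).\tag{9}$$

For fixed data, $R$ is an affine function of $t$. By (8) and Wald's identity,

$$E_tTV_t=\gamma'(t)[pq+O(|t|)],\qquad E_tV_t^2\le n[pq+O(|t|)].$$

Consequently,

$$E_tR^2\le\eta^2\lambda^{-2-2\alpha}+\frac{pq}n\big[(\gamma'(t)-1)^2+\delta\gamma'(t)^2\big]+\frac{C|t|}n.$$

Now give $t$ a prior density proportional to $\exp(-t^2/2w^2)$ on $[-t_0,t_0]$, with $w=n^{-1/3}$. Let $E$ and $P$ refer to the joint law. Then

$$ER^2\le C\bar\delta/n,\qquad\text{where }\bar\delta=\delta+\lambda^{-2\beta}+w.\tag{10}$$

Since $\lambda^{-2\beta}+w=o(\lambda^{-\beta})$, it suffices to prove that $\bar\delta\ge c\lambda^{-\beta}$.

*Step 3. The posterior and the tail of $N$.* Let $\mathscr A$ be the $\sigma$-field of the stopped data. Whatever the stopping rule, the posterior density is proportional to $e^{\ell(s)}$ on $[-t_0,t_0]$, where

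$$\ell(s)=\sum_{i\le N}\log(1+sb(X_i))-\frac{s^2}{2w^2}.$$

Put $I=w^{-2}+\sum_{i\le N}b^2(X_i)$, so that $w^{-2}\le I\le C_0(n+N)$ with $C_0\ge1$. We have $-\ell''(s)=I[1+O(|s|)]$, and $-\ell''\ge I/2$ if $t_0$ is small.

Let $\hat t$ maximize $\ell$. Integration by parts gives $E[-(t-\hat t)\ell'(t)\mid\mathscr A]\le1$, whence $E[(t-\hat t)^2\mid\mathscr A]\le2/I\le2w^2$. Thus $P(|t-\hat t|\le2w\mid\mathscr A)\ge1/2$. For $\Omega=\{|\hat t|\le w\log n\}$ and large $n$, the bound $E_tN\le n$ yields

$$E[1+N;\,\Omega^c]\le2E[1+N;\,|t|>w(\log n-2)]\le n^{-10}.\tag{11}$$

On $\Omega$, consider $z=\sqrt I(t-\hat t)$. The difference $\ell(t)-\ell(\hat t)$ equals $-\frac12z^2[1+O(w\log n)]$ for $|z|\le\log n$, and it never exceeds $-z^2/4$. So the posterior density $\varphi_*$ of $z$ satisfies

$$\int(1+z^2)|\varphi_*(z)-\varphi(z)|\,dz\le Cw\log n\quad\text{on }\Omega.\tag{12}$$

In particular, $\operatorname{Var}(t\mid\mathscr A)\ge1/(2I)$ on $\Omega$. By (9), on $\Omega\cap\{N>2n\}$,

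$$E[R^2\mid\mathscr A]\ge\frac{(N/n-1)^2}{2I}\ge\frac{cN}{n^2}.$$

Together with (10) and (11), this proves

$$E[N;\,N>2n]\le Cn\bar\delta.\tag{13}$$

*Step 4. High frequencies.* Let $D(s)$, $s\in\mathbb R$, be a real $\mathscr A$-measurable random function. Assume that it is the Fourier transform of a finite measure supported in $\{|y|\ge\lambda\}$, and that $\sup|D|\le d$ for a nonrandom $d$. We claim that

$$|E[RD(t)]|\le Cd\,\bar\delta/\lambda.\tag{14}$$

Write $R=R_0+R_1z$ with $\mathscr A$-measurable coefficients. By (12), $R_0^2+R_1^2\le2E[R^2\mid\mathscr A]$ on $\Omega$. Lemma 4, with $\sigma=\lambda/\sqrt I$, and (12) then give on $\Omega$

$$|E[RD(t)\mid\mathscr A]|\le Cd\,\zeta\,E[R^2\mid\mathscr A]^{1/2},\qquad \zeta=e^{-\lambda^2/(16I)}+w\log n.$$

Choose $B=48C_0$. If $N\le2n$, the exponential in $\zeta$ is at most $1/n$. If $N>2n$, its square is at most $8I/\lambda^2\le CN/\lambda^2$. By (13) and $\bar\delta\ge w$,

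$$E\zeta^2\le C(n\bar\delta/\lambda^2+w^2\log^2n)\le Cn\bar\delta/\lambda^2.$$

Now (14) follows from the Schwarz inequality, (10) and (11).

*Step 5. The case $\beta<1/2$.* Take $D(s)=\sin\lambda s$. We have $E_tR=\eta\lambda^{-1-\alpha}\sin\lambda t$ and $\lambda w\to\infty$. Hence

$$E[RD(t)]=\eta\lambda^{-1-\alpha}\,[1/2+o(1)],$$

and (14) gives $\bar\delta\ge c\lambda^{-\alpha}$.

*Step 6. The case $\beta=1/2$.* Now $\gamma'=1$. Let $H$ be a real even Schwartz function with $H(0)=1$, whose Fourier transform is supported in $\{1\le|y|\le2\}$. Let $\chi$ be smooth, supported in $(p-2a,p+2a)$, and equal to $1$ on $[p-a,p+a]$. Define

$$h_s(x)=\frac d{dx}\big[\chi(x)H(\lambda(x-p-s))\big],\qquad D_m(s)=\sum_{i\le m}h_s(X_i).$$

Each $F_t$ has density $1$ on the support of $\chi$. Therefore

$$\int h_s\,dF_t=0,\qquad |h_s|\le C\lambda,\qquad \int h_s^2\,dF_t\le C\lambda.$$

As a function of $s$, $D_m$ has its spectrum in $\{|y|\ge\lambda\}$.

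Formula (8) gives $E_tTD_N(t)=-1$, and Wald's identity gives $E_tV_tD_N(t)=-H(\lambda t)E_tN$. As $E|H(\lambda t)|\to0$, we obtain

$$E[RD_N(t)]=-1+o(1).\tag{15}$$

Put $\nu=N\wedge2n$. By Wald's identity and (13),

$$E[D_N(t)-D_\nu(t)]^2\le C\lambda E(N-2n)^+\le C\lambda n\bar\delta.$$

By (10), this difference contributes at most $C\bar\delta\sqrt\lambda$ to (15) in absolute value.

Next, with probability at least $1-n^{-10}$,

$$\max_{m\le2n}\ \sup_s|D_m(s)|\le d=C\sqrt{n\lambda\log n}.$$

To see this, apply Bernstein's inequality, given $t$, for each $m$ and each point of a grid of mesh $n^{-2}$ in $[-2,2]$. Between grid points use $|D_m'|\le Cn\lambda^2$. For $|s|>2$ use $|h_s|\le C\lambda^{-2}$.

Apply (14) to $D_\nu\mathbf 1\{\sup|D_\nu|\le d\}$, and use $|D_\nu|\le Cn\lambda$ on the exceptional event. Since $\lambda^2=Bn\log n$, we get

$$|E[RD_\nu(t)]|\le C\bar\delta\sqrt\lambda+o(1).$$

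Thus (15) implies $\bar\delta\ge c\lambda^{-1/2}$.

When $\eta=0$, we used only the $F_t$ with $|t|\le t_0$ and arbitrarily small smooth perturbations of them. This proves the assertion about $C^\infty$-neighborhoods as well. □

**Proof of Proposition 3.** If $1\le r<1+\beta$, take the procedure of Proposition 1 for one large $n$, with exponent $\min\{\alpha,1\}$ and $r<\rho<1+\beta$. Every $F\in\mathscr C^\alpha$ lies in $\mathscr F_{\min\{\alpha,1\}}$ for some $L$. Hence $E_F\Delta_k^2=O(m_k^{-1-\beta})$ as $k\to\infty$, and the variance is finite.

For the converse, it is enough to exclude $r=1+\beta$ when $\alpha=\infty$ and when $0\le\alpha<1/2$. Suppose that such a procedure exists. By Fatou's lemma, applied on each event $\{N=m\}$, the finite functional

$$\Phi(F)=E_F(T^2+N^r)$$

is lower semicontinuous on $\mathscr C^\alpha$ under uniform convergence of densities.

For $\alpha=\infty$, consider $\mathscr C^\infty$ with its usual topology. For $\alpha<1/2$, consider the positive densities in the $C^\alpha$-norm closure of the smooth functions. Both are Baire spaces. So $\Phi$ is bounded on a nonempty open set $\mathscr U$, which contains a smooth density $f_0$. Denote its distribution function by $F_0$ and its quantile by $\xi_0$.

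*The case $\alpha=0$.* Perturb $f_0$ slightly, to the right of $\xi_0$, into a density $f_*$ whose only discontinuity is a jump at $\xi_0$. Take a continuous $h$ with $\int_0^1hf_*=0$ and $\int_0^{\xi_0}hf_*\ne0$. For small $|\varepsilon|$, the density $(1+\varepsilon h)f_*$ is an $L^1$-limit of members of $\mathscr U$.

On $\mathscr U$ we have $P_F(N>m)\le C/m$ and $E_FT^2\le C$. Hence the bound on $\Phi$ and unbiasedness pass to these limits. By Lemma 3, the quantile of $(1+\varepsilon h)f_*$ is differentiable at $\varepsilon=0$. But its one-sided derivatives differ because of the jump, a contradiction.

*Preparation for the other cases.* Let $\Psi$ be smooth, compactly supported in $(0,1)$, and equal to $1$ near $\xi_0$. Define

$$F^t=F_0+(p-F_0(t))\Psi.$$

For $t$ close to $\xi_0$, $F^t$ belongs to $\mathscr U$ and has quantile $t$. Its density $f^t$ equals $f_0$ on a fixed neighborhood of $\xi_0$. Give $t$ a prior density $\omega$ obtained by shifting and rescaling $e^{-1/(1-u^2)}$, $|u|<1$, to a small interval around $\xi_0$. Let $E$, $P$ and $\|\cdot\|_k$ refer to the joint law.

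For a large integer $\lambda$, put $\nu=N\wedge\lambda^2$. If $EN^r<\infty$, dominated convergence gives

$$P(N>\lambda^2)=o(\lambda^{-2r}),\qquad E(1+\nu)^k=o(\lambda^{2(k-r)}),\quad k=2,3.\tag{16}$$

We use the inequality of Burkholder (1973): for a martingale $(Y_i)$ starting at zero, with predictable variation $\langle Y\rangle$, and $k\ge2$,

$$E|Y_\nu|^k\le C_k\Big(E\langle Y\rangle_\nu^{k/2}+E\sum_{i\le\nu}|Y_i-Y_{i-1}|^k\Big).\tag{17}$$

Let $\Gamma$ be the second $t$-derivative of $\omega(t)\prod_{i\le\nu}f^t(X_i)$, divided by that function. With $S=\sum_{i\le\nu}\partial_t\log f^t(X_i)$, we have

$$\Gamma=(\omega'/\omega+S)^2+(\log\omega)''+\partial_tS.$$

Given $t$, $S$ is a stopped martingale with bounded increments, and $|\partial_tS|\le C\nu$. The derivatives of $\log\omega$ have all moments. So (17) gives

$$E|\Gamma|^k\le CE(1+\nu)^k,\qquad k=2,3.\tag{18}$$

Two integrations by parts in $t$ show that

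$$E[TW''(t);\,N\le\lambda^2]=E[TW(t)\Gamma;\,N\le\lambda^2]\tag{19}$$

for each of the smooth, possibly data-dependent, functions $W$ used below.

*The case $0<\alpha<1/2$.* Apply the procedure to $\tau(X_i)$, where $X_i\sim F^t$ and

$$\tau(x)=x+\eta\Psi(x)\sum_{k\ge1}2^{-kr}\sin2^kx.$$

The derivatives of the partial sums of this series are bounded in $C^\alpha$. If $\eta$ and the support of $\omega$ are small, the laws corresponding to the partial sums therefore lie in $\mathscr U$. Their densities converge uniformly to a member of $\mathscr C^\alpha$. By semicontinuity, $E(T^2+N^r)<\infty$.

Unbiasedness gives $E_tT=\tau(t)$. The Fourier transform of $\omega$ decreases faster than any power, so along $\lambda=2^k$,

$$E[T\sin\lambda t]=\eta\lambda^{-r}\,[1/2+o(1)].$$

On the other hand, (19) with $W(t)=-\lambda^{-2}\sin\lambda t$, together with (16) and (18), gives

$$|E[T\sin\lambda t]|\le\|T\|_2\big[P(N>\lambda^2)^{1/2}+\lambda^{-2}\|\Gamma\|_2\big]=o(\lambda^{-r}).$$

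This is a contradiction.

*The case $\alpha=\infty$.* Now $r=3/2$, and the procedure is applied to $X_i\sim F^t$. Take a smooth compactly supported $H$ with $H''(0)=1$, and put

$$W_m(t)=\sum_{i\le m}\frac{\lambda H'(\lambda(X_i-t))}{f_0(X_i)},\qquad D_m(t)=\lambda^{-2}W_m''(t).$$

For large $\lambda$, the summands of both sums are centered under $F^t$, are bounded by $C\lambda$, and have variance at most $C\lambda$. Lemma 3 gives

$$E[TD_N(t)]=-E[1/f_0(t)],$$

which is a nonzero constant. By (16) and (17), the sixth moments of $W_\nu(t)$ and $D_\nu(t)$ are at most $C(\lambda^3E\nu^3+\lambda^5EN)=o(\lambda^6)$. Also

$$\|D_N(t)-D_\nu(t)\|_2^2\le C\lambda E(N-\lambda^2)^+\le CE[N^{3/2};\,N>\lambda^2]=o(1).$$

Split $E[TD_\nu(t)]$ according to whether $N>\lambda^2$, and apply (19) to the part where $N\le\lambda^2$. Hölder's inequality yields

$$|E[TD_N(t)]|\le\|T\|_2\Big[\|D_N-D_\nu\|_2+\|D_\nu\|_6\,P(N>\lambda^2)^{1/3}+\lambda^{-2}\|W_\nu\|_6\|\Gamma\|_3\Big].$$

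By (16) and (18), $P(N>\lambda^2)^{1/3}=o(\lambda^{-1})$ and $\|\Gamma\|_3=o(\lambda)$. All three terms therefore tend to zero, a contradiction. □
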